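# Which Self-Loop Weights Make Graph Neural Tangent Kernels Forget: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural tangent kernel (GNTK) with normalized propagation can represent two graphs identically at every depth although their attribute moments $X^\top P^pX/|V|$ differ. Recent work gives such pairs for each positive integer self-loop weight $c$, but every other weight separates them. That work leaves open what happens at real weights, and whether one pair can survive tuning of the weight. We answer both questions. The loss occurs if and only if $c^2+sc=k$ for integers $s\ge0$ and $k\ge1$. It therefore occurs at a dense set of irrational weights, including $\sqrt2$, and never at $1/2$ or $1+\sqrt2$. We also determine the exact set of such weights under every degree bound. Next, for every finite grid of rational weights containing an integer, we construct one pair that collides on exactly that grid and loses its first moment at any prescribed nonempty set of the grid's integers. No pair exhibiting the loss collides at infinitely many weights. The construction yields a $K$-class task on which grid tuning cannot exceed accuracy $1/K$, whereas one moment classifies perfectly. Finally, when $c$ is not an algebraic integer, the depth-$p$ kernel determines the order-$p$ moment on all graphs.

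## 1 Introduction

A hexagon whose vertices alternate between two attributes shows how the self-loop weight affects what a graph network retains. Adding its three long diagonals produces $K_{3,3}$. With self-loop weight $c$, normalized propagation gives a hexagon vertex the share $c/(c+2)$ of its own attribute. It gives a vertex of $K_{3,3}$ the share $3/(c+3)$ of the opposite attribute. At $c=\sqrt6$ these shares are equal. Each layer then acts in the same way on both graphs, up to an exchange of the two attribute classes, and pooling hides the exchange.

Anonymous (2026) identified this exchange for integer weights and called its effect *finite-order interaction loss*. The lost information is measured by the moments

$$M_p^c(G)=\frac1{|V_G|}X^\top P_c^{\,p}X,\qquad P_c=(D+cI)^{-1/2}(A+cI)(D+cI)^{-1/2},\tag{1}$$

where $A$, $D$ and $X$ are the adjacency, degree and attribute matrices of $G$. Their main theorem gives graph pairs that collide at every depth for $c=1$ and have different odd moments. Their Theorem 9 gives other pairs for each positive integer $c$.

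They state two limitations. The construction does not cover all real weights. It is also specific to one weight: by their Proposition 12, each of these pairs is separated by every other positive weight. One might therefore expect an irrational weight, or a small search over weights, to remove the problem. We show that neither is sufficient in general, and determine which weights are.

Our contributions are:

- **All weights at which the loss occurs.** We give a necessary and sufficient condition on the real number $c$, with or without a degree bound (Theorem 1). Necessity holds for the bias-free ReLU GNTK on arbitrary graphs, including irregular and disconnected ones.
- **One pair for a whole grid.** We reverse the quantifiers of the earlier result on every finite rational grid and characterize the rational collision patterns of pairs exhibiting the loss (Theorem 2). The earlier accuracy bound of $1/2$ at one weight becomes $1/K$ across the grid (Corollary 3).
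- **Weights that preserve the moments.** At a weight such as $1/2$, depth $p$ recovers the order-$p$ moment, regardless of graph size (Theorem 5).

## 2 Background and Related Work

**Graph neural networks and neural tangent kernels.** Message-passing networks are bounded by the Weisfeiler–Leman (WL) test (Morris et al., 2019; Xu et al., 2019). For unnormalized sums, Xu et al. (2019) use an irrational self-weight to separate a vertex from its neighbors. Theorem 1 shows that this device can fail after normalization. Geerts et al. (2020) prove that the GCN of Kipf & Welling (2017) cannot simulate WL, and that a learnable trade-off parameter restores the simulation. Their analysis concerns vertex labelings of a fixed input graph and omits readout. We ask which fixed weights work for all graphs after pooling, in the infinite-width kernel of Jacot et al. (2018) and Du et al. (2019).

The closest work is Anonymous (2026). From it we take the moments, the exchange mechanism, and the use of linearly independent ReLU features to turn kernel equality into equality of type frequencies. That last argument is given there for regular graphs of a common degree; we extend it to all graphs. We also use the convergence of normalized propagation that underlies over-smoothing (Li et al., 2018).

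**Discrete tomography.** Different lattice sets with equal line sums are classically built by repeated signed doubling; see Alpers & Gritzmann (2018). Dulio et al. (2006) obtain such sets for lines through finitely many source points, using coprime progressions and the Chinese remainder theorem. Our grid construction uses these ideas. It needs an additional property: at one source, the signed line sums must not vanish, but must change sign when the slope is inverted. We achieve this by interlocking two families of configurations.

## 3 Interaction Loss Across Self-Loop Weights

**Setup.** Graphs are finite, nonempty, simple and undirected, with one-hot attributes over a common alphabet. Fix $c>0$. A GCN starts from $Y_0=X$, computes $Y_{\ell+1}=\sigma(P_cY_\ell W_\ell+\mathbf 1a_\ell^\top)$ with a pointwise activation $\sigma$, and takes the mean over vertices.

To compare $G$ and $H$, work on their disjoint union. The bias-free ReLU GNTK starts from $\Sigma_0=\Theta_0=XX^\top$. With $g\sim\mathcal N(0,P_c\Sigma_{\ell-1}P_c)$ and $t_+=\max\{t,0\}$, it sets

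$$\begin{aligned}\Sigma_\ell(u,v)&=2\,\mathbb E[(g_u)_+(g_v)_+],\qquad \dot\Sigma_\ell(u,v)=2\Pr[g_u>0,\ g_v>0],\\ \Theta_\ell&=\Sigma_\ell+\dot\Sigma_\ell\odot(P_c\Theta_{\ell-1}P_c).\end{aligned}\tag{2}$$

Let $\omega$ equal $1/|V_G|$ on $G$ and $-1/|V_H|$ on $H$. The squared distance between the mean-pooled depth-$\ell$ representations is $\omega^\top\Theta_\ell\omega$. Section 4.2 treats diagonal normalization.

**Definition 1 (Collision and blindness).** Depth $\ell$ *separates* $G$ and $H$ if $\omega^\top\Theta_\ell\omega>0$. The pair *collides* at $c$ if no depth $\ell\ge0$ separates it. The collision is *strong* if the pooled GCN states also agree for every depth and every choice of widths, activation, weights and biases. The pair is *blind* at $c$ if it collides at $c$ and $M_p^c(G)\ne M_p^c(H)$ for some $p\ge0$. We denote the corresponding sets of weights by $\mathrm{Coll}(G,H)$ and $\mathrm{Blind}(G,H)$.

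The moments and the network use the same operator $P_c$. A strong collision is an identity in the network parameters, so it extends to gradients wherever they exist and to any combination of pooled layer outputs.

### 3.1 The weights at which interactions are lost

For an integer $\Delta\ge1$, let $\mathcal B_\Delta$ be the finite set of $c\in(0,\Delta)$ for which

$$(c+a)(c+a')=bb',\qquad a+b\le\Delta,\qquad a'+b'\le\Delta\tag{3}$$

has a solution in nonnegative integers $a,b,a',b'$.

**Theorem 1 (Classification of blind weights).** *Let $c>0$ and $\Delta\ge1$.*

*(a) If $c\in\mathcal B_\Delta$, there are two connected regular graphs of degree at most $\Delta$, with binary attributes, that collide strongly at $c$ and differ in $M_p^c$ for every odd $p$.*

*(b) If $c\notin\mathcal B_\Delta$, no pair of graphs of maximum degree at most $\Delta$ is blind at $c$. If such a pair differs in $M_p^c$ for some $p\ge1$, then all sufficiently large depths of at least one parity separate it.*

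*Consequently, some pair of graphs is blind at $c$ if and only if $c$ belongs to*

$$\mathcal B=\{c>0:\ c^2+sc=k\ \text{ for some integers } s\ge0,\ k\ge1\}.\tag{4}$$

The rational members of $\mathcal B$ are exactly the positive integers. The set is nevertheless dense: for $x>0$ and $k=\lceil sx\rceil$, the positive root tends to $x$ as $s\to\infty$. It contains $\sqrt2$ and $(\sqrt5-1)/2$. It contains neither $1+\sqrt2$ nor $(\sqrt5+1)/2$, whose minimal polynomials have negative linear coefficients.

**Mechanism of the collision.** An *$(a,b)$-block*, for integers $a\ge0$ and $b\ge1$, is a binary-attributed graph in which each vertex has $a$ neighbors of its own attribute and $b$ of the other. Put

$$\rho_c(a,b)=\frac{c+a}{b},\qquad \lambda_c(a,b)=\frac{\rho_c-1}{\rho_c+1}=\frac{c+a-b}{c+a+b}.\tag{5}$$

The pooled network sees only $|\lambda_c|$, whereas odd moments also see its sign. Equation (3) says that two blocks have reciprocal values of $\rho_c$, hence opposite values of $\lambda_c$. The graphs in Theorems 1 and 9 of Anonymous (2026) are $(2c,c)$- and $(0,3c)$-blocks.

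**Why no other weight is blind.** Each layer partitions the vertices by the direction of their covariance features. An odd moment can be lost only if, at arbitrarily large depths, a layer merges two vertices that the previous layer distinguished. Such a merge forces a $2\times2$ minor to vanish. Its entries involve square roots of degrees, but these cancel in the large-depth limit, leaving Eq. (3). Appendices A.1–A.4 give the proof.

### 3.2 One pair for a whole grid of weights

**Theorem 2 (Simultaneous collisions).**

*(a) If $\mathrm{Blind}(G,H)$ is nonempty, then $\mathrm{Coll}(G,H)$ is finite.*

*(b) Let $\mathcal F$ be a finite set of positive rationals, and let $\mathcal I\subseteq\mathcal F$ be a nonempty set of integers. There are binary-attributed graphs $G,H$, with the same number of vertices of each attribute, such that*

$$\mathrm{Coll}(G,H)=\mathcal F,\qquad \mathrm{Blind}(G,H)=\mathcal I.$$

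*All these collisions are strong, and $M_1^c(G)\ne M_1^c(H)$ for every $c\in\mathcal I$.*

Together with Theorem 1, this is a complete description over the rationals. Sets $\emptyset\ne\mathcal I\subseteq\mathcal F\subseteq\mathbb Q_{>0}$ are the blind set and collision set of some pair exactly when $\mathcal F$ is finite and $\mathcal I$ consists of integers. The graphs in (b) have equal size, so sum pooling collides as well.

**Mechanism of the simultaneous collision.** The graphs are disjoint unions of blocks. We choose them so that the distributions of $|\lambda_c|$ agree at every $c\in\mathcal F$, while the means of $\lambda_c$ differ at every $c\in\mathcal I$. The level sets of $\rho_c$ are lines through $(-c,0)$ in the $(a,b)$-plane, which gives the link to tomography. The main difficulty is to keep $a$ and $b$ integral (Appendix A.5).

**Corollary 3 (A task that grid tuning cannot solve).** *For every $K\ge2$ and every finite set $\mathcal F$ of positive rationals, there is a balanced $K$-class task on graphs of equal size with the following properties. Any classifier using pooled GCN states or GNTK representations, from all depths and all weights in $\mathcal F$ together, has accuracy at most $1/K$. A linear classifier on the unit-loop moment $M_1^1$ has accuracy one.*

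*Proof.* Apply Theorem 2(b) to $\mathcal F\cup\{1\}$ and $\mathcal I=\{1\}$. For $0\le j<K$, let class $j$ consist of the disjoint union $G_j$ of $j$ copies of $G$ and $K-1-j$ copies of $H$. Each pooled representation of $G_j$ is a convex combination of the equal representations of $G$ and $H$, so it does not depend on $j$. The moments $M_1^1(G_j)$ are $K$ distinct points on a segment. The nearest-point rule for them has affine scores and makes no error. □

**The role of connectivity.** The graphs in Theorem 2(b) cannot in general be connected. Recall that an algebraic integer is a root of a monic integer polynomial. A rational number is an algebraic integer only if it is an integer.

**Proposition 4 (Connected pairs).** *If two connected graphs collide strongly at two distinct weights that are not algebraic integers, then all their moments agree at every weight.*

Appendix A.6 gives the proof. Section 5 shows that one such weight is not enough.

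## 4 Weights That Preserve Interactions

### 4.1 Recovery at a prescribed depth

Theorem 1(b) does not say how deep the network must be. For all but countably many weights, the order of the moment suffices.

**Theorem 5 (Depth $p$ determines order $p$).** *Suppose that $p$ is even or that $c$ is not an algebraic integer. For any graphs $G,H$, if $M_p^c(G)\ne M_p^c(H)$, then depth $p$ separates them.*

Thus even moments are never lost. For the second case, there is a valuation ring in which $P_c$ reduces to the identity modulo the maximal ideal. Each vertex's previous type can then be read from its current type (Appendix A.2).

This is consistent with Theorem 2. At a non-integer weight of the grid, the two graphs constructed there have equal moments for that weight, although their moments at the weights in $\mathcal I$ differ.

### 4.2 Normalized multi-depth kernels

Anonymous (2026) sum the layer kernels of depths $0,\dots,L$ and normalize the sum diagonally. Their FM-GNTK mixes this dynamic kernel with a normalized linear kernel on moments.

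Suppose all layer coefficients are positive. The normalized dynamic distance vanishes exactly when the stacked layer features of the two graphs are positive multiples of each other. The depth-zero feature is the vector of attribute frequencies, whose entries sum to one, so the multiple must be one. Hence the normalized distance vanishes exactly when no depth $\ell\le L$ separates the pair. In particular, these kernels, taken over all $L$, have the same collision sets and blind sets as those of Definition 1.

**Corollary 6 (When memory adds no distinction).** *Build both branches from $P_c$, where $c$ is not an algebraic integer. Suppose the layer coefficients and the weight of the dynamic branch are positive, and the memory order is at most $L$. Then FM-GNTK distinguishes exactly the same graphs as its dynamic branch.*

*Proof.* The squared distance of the mixture is the weighted sum of the squared branch distances. If the dynamic distance is zero, Theorem 5 shows that all moments of order at most $L$ agree. The memory distance is then zero too. □

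## 5 Exact Witness Checks

**Degree two.** For $\Delta=2$, Eq. (3) reads $c^2\in\{1,2,4\}$, $c(c+1)\in\{1,2\}$, or $(c+1)^2=1$. Hence $\mathcal B_2=\{(\sqrt5-1)/2,\ 1,\ \sqrt2\}$.

**A pair blind at weights one and two.** Anonymous (2026) use weight two as a control that separates their main pair. The following graphs defeat both weights. Each has 24 vertices and consists of three 8-vertex blocks.

| Graph | Blocks $(a,b)$ | Values of $\lambda_1$ | Values of $\lambda_2$ |
|---|---|---|---|
| $G$ | $(1,3),\ (0,1),\ (1,4)$ | $-\frac15,\ 0,\ -\frac13$ | $0,\ \frac13,\ -\frac17$ |
| $H$ | $(2,2),\ (2,3),\ (0,2)$ | $\frac15,\ 0,\ -\frac13$ | $\frac13,\ \frac17,\ 0$ |

At each weight, the absolute values agree as multisets and the sums differ. Lemma 11 gives strong collisions with different first moments.

**Sharpness of Proposition 4.** Connected $(0,2)$- and $(11,6)$-blocks have $\rho_1=1/2$ and $\rho_1=2$, so they are blind at weight one. They also collide strongly at $c=11/2$, where both ratios equal $11/4$.

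## 6 Discussion and Conclusion

Whether a normalized GNTK can lose attribute moments is decided by a quadratic equation in its self-loop weight. Irrationality does not prevent the loss, but a non-integer rational weight does. No finite rational grid recovers every distinction made by the unit-loop moments.

These results concern exact distinguishability with the same weight in every layer. They give no margin or generalization bound, so a memory branch may still help prediction when it adds no distinction. The general construction in Theorem 2 produces very large graphs, and we have not optimized their size. We also leave open which finite sets containing irrational weights are the blind set of a single pair.

## A Proofs and Derivations

Throughout, matrices refer to the disjoint union of $G$ and $H$. Write $P=P_c$, $\Omega=\operatorname{diag}(\omega)$ and

$$m_\ell=P^\ell\mathbf 1,\qquad \delta_p=M_p^c(G)-M_p^c(H)=X^\top\Omega P^pX.$$

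The vector $m_\ell$ is strictly positive. The matrix $\Omega$ commutes with $P$, because $\omega$ is constant on each graph.

On each connected component, $P$ is symmetric, nonnegative and irreducible, with positive diagonal. It fixes the vector $(\sqrt{d_v+c})_v$. By the Perron–Frobenius theorem,

$$y_\ell(v):=\frac{m_\ell(v)}{\sqrt{d_v+c}}\longrightarrow\kappa(v)>0\qquad(\ell\to\infty),\tag{6}$$

where $\kappa$ is constant on each component.

### A.1 Layer types and moment recovery

We define partitions $\pi_\ell$ of the vertices, whose classes we call types, and matrices $Z_\ell$ with one column per type. Row $v$ of $Z_\ell$ has the entry $m_\ell(v)$ in the column of the type of $v$, and zeros elsewhere.

Let $\pi_0$ be the attribute partition, so that $Z_0=X$ after discarding unused attributes. Row $v$ of $PZ_\ell$ is nonnegative and sums to $m_{\ell+1}(v)$. Dividing by this sum gives a probability vector. Two vertices have the same type in $\pi_{\ell+1}$ when these vectors are equal. If the rows of $Q_\ell$ list the distinct vectors, then

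$$PZ_\ell=Z_{\ell+1}Q_\ell.\tag{7}$$

**Lemma 7 (Type masses).** *If depth $\ell$ does not separate $G$ and $H$, then $\omega^\top Z_\ell=0$.*

*Proof.* We first show that $\Sigma_\ell=Z_\ell\Gamma_\ell Z_\ell^\top$ with $\Gamma_\ell$ positive definite. Take $\Gamma_0=I$. Given $\Gamma_\ell$, Eq. (7) lets us realize the Gaussian vector of the next layer as $g=Z_{\ell+1}Q_\ell z$ with $z\sim\mathcal N(0,\Gamma_\ell)$. Each row of $Z_{\ell+1}$ has a single nonzero entry, which is positive, so $g_+=Z_{\ell+1}(Q_\ell z)_+$. The factorization therefore holds with

$$\Gamma_{\ell+1}=2\,\mathbb E\big[(Q_\ell z)_+(Q_\ell z)_+^\top\big].$$

Suppose $\beta^\top\Gamma_{\ell+1}\beta=0$, and let $q_i$ be the rows of $Q_\ell$. Then $\sum_i\beta_i\langle q_i,z\rangle_+$ vanishes almost surely, and hence everywhere by continuity and full support. Distinct probability vectors are not proportional, so the hyperplanes $q_i^\perp$ are distinct. Choose a point lying on the $i$th hyperplane and on no other. There the $i$th ReLU function is not differentiable, while all the others are. Thus $\beta_i=0$ for each $i$, and $\Gamma_{\ell+1}$ is positive definite.

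By Eq. (2), induction and the Schur product theorem, $\Theta_\ell-\Sigma_\ell$ is positive semidefinite. Hence $\omega^\top\Theta_\ell\omega=0$ forces $\omega^\top\Sigma_\ell\omega=0$, and so $Z_\ell^\top\omega=0$. □

Call $p$ *faithful* if $\pi_{\lceil p/2\rceil}$ refines $\pi_{\lfloor p/2\rfloor}$. Every even $p$ is faithful.

**Lemma 8 (Moment recovery).** *If $p$ is faithful and depth $p$ does not separate $G$ and $H$, then $\delta_p=0$.*

*Proof.* Put $i=\lfloor p/2\rfloor$ and $j=\lceil p/2\rceil$. By Eq. (7), the columns of $P^iZ_j$ lie in the column space of $Z_p$. Lemma 7 gives $m_i^\top\Omega Z_j=\omega^\top P^iZ_j=0$. That is,

$$\sum_{v\in U}\omega_v\,m_i(v)\,m_j(v)=0\qquad\text{for every }U\in\pi_j.$$

The $(U',U)$ entry of $Z_i^\top\Omega Z_j$ is the same sum taken over $U'\cap U$. By faithfulness this intersection is $U$ or empty, so $Z_i^\top\Omega Z_j=0$. The columns of $P^iX$ and $P^jX$ lie in the column spaces of $Z_i$ and $Z_j$, respectively. Therefore $\delta_p=(P^iX)^\top\Omega(P^jX)=0$. □

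### A.2 Two conditions for refinement

**Lemma 9 (Persistent merging forces a quadratic equation).** *Let $G,H$ have maximum degree at most $\Delta$. If $\pi_{\ell+1}$ fails to refine $\pi_\ell$ for infinitely many $\ell$, then Eq. (3) has a solution in nonnegative integers.*

*Proof.* There are finitely many vertex pairs and vertex subsets. We can therefore fix disjoint sets $U,U'$ and vertices $u\in U$, $v\in U'$ with the following property. For infinitely many $\ell$, the sets $U,U'$ are types of $\pi_\ell$, while $u,v$ have the same type in $\pi_{\ell+1}$.

For these $\ell$, rows $u$ and $v$ of $PZ_\ell$ are proportional, so their minor in columns $U,U'$ vanishes. Write $y_\ell(S)=\sum_{w\in S}y_\ell(w)$, and let $N(\cdot)$ denote the neighborhood. Multiplying the minor by $\sqrt{(d_u+c)(d_v+c)}$ gives

$$\big[c\,y_\ell(u)+y_\ell(N(u)\cap U)\big]\big[c\,y_\ell(v)+y_\ell(N(v)\cap U')\big]=y_\ell(N(u)\cap U')\;y_\ell(N(v)\cap U).$$

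Pass to the limit using Eq. (6) and divide by $\kappa(u)\kappa(v)$. This yields $(c+a)(c+a')=bb'$ with

$$a=|N(u)\cap U|,\quad b=|N(u)\cap U'|,\quad a'=|N(v)\cap U'|,\quad b'=|N(v)\cap U|.$$

Finally, $a+b\le d_u\le\Delta$ and $a'+b'\le d_v\le\Delta$. □

A valuation ring of a field is a subring containing $x$ or $1/x$ for every nonzero $x$. It has a unique maximal ideal. We use the fact that the integral closure of a subring of a field is the intersection of the valuation rings of that field containing it (Atiyah & Macdonald, 1969, Corollary 5.22).

**Lemma 10 (Reduction to the identity).** *If $c$ is not an algebraic integer, there is a valuation ring $\mathcal O$ of $\mathbb R$, with maximal ideal $\mathfrak m$, such that $P$ has entries in $\mathcal O$ and $P\equiv I\pmod{\mathfrak m}$.*

*Proof.* Apply the stated fact to $\mathbb Z\subset\mathbb R$ to obtain $\mathcal O$ with $c\notin\mathcal O$. Then $t=1/c$ lies in $\mathfrak m$, and each $1+td_v$ is a unit. Its square root and the inverse of that root are integral over $\mathcal O$. Valuation rings are integrally closed, so the square root is also a unit. For a vertex $v$ and an edge $uv$,

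$$P_{vv}=\frac1{1+td_v}\equiv1,\qquad P_{uv}=\frac{t}{\sqrt{1+td_u}\,\sqrt{1+td_v}}\equiv0\pmod{\mathfrak m}.$$

All other entries are zero. □

*Proof of Theorem 5.* By Lemma 8, it suffices to show that $p$ is faithful. This is immediate for even $p$.

If $c$ is not an algebraic integer, Lemma 10 gives $m_\ell(v)\equiv1\pmod{\mathfrak m}$ for all $\ell$ and $v$. Hence row $v$ of $PZ_\ell$, divided by the unit $m_{\ell+1}(v)$, reduces to the indicator vector of the $\pi_\ell$-type of $v$. Equal normalized rows have equal reductions. Thus $\pi_{\ell+1}$ refines $\pi_\ell$ for every $\ell$. □

### A.3 Unions of blocks

An $(a,b)$-block exists on $2m$ vertices whenever $m$ is even, $m>a$ and $m\ge b$. Take two copies of $\mathbb Z_m$ as the attribute classes. Join $i$ in the first copy to $i,\dots,i+b-1$ in the second. Within each copy use the offsets $\pm1,\dots,\pm\lfloor a/2\rfloor$, together with $m/2$ if $a$ is odd.

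This graph is connected if $a\ge2$ or $b\ge2$. A single edge is a connected $(0,1)$-block, and a four-cycle with attributes $1,1,2,2$ is a connected $(1,1)$-block. So connected blocks exist for all parameters.

In a disjoint union of blocks, let $\lambda_v$ be the value of $\lambda_c$ on the block containing $v$.

**Lemma 11 (What a union of blocks reveals).** *Let $G,H$ be disjoint unions of blocks. If $|\lambda_v|$ has the same distribution for a uniform vertex of $G$ as for a uniform vertex of $H$, the pair collides strongly at $c$. Otherwise depth one separates it. Moreover,*

$$M_p^c(G)=\frac14\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{\mathbb E_{v\in G}[\lambda_v^p]}{4}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.\tag{8}$$

*Proof.* Encode the attributes by $x_v\in\{\pm1\}$, so that the columns of $X$ are $(\mathbf 1\pm x)/2$. Counting the edges between the attribute classes shows that $x$ sums to zero on each block. Also $P\mathbf 1=\mathbf 1$ and $(Px)_v=\lambda_vx_v$. This proves Eq. (8).

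Let $s_v$ be the sign of $\lambda_v$, with $s_v=1$ when $\lambda_v=0$. Let $\mathcal V_\ell$ be the space of vectors whose $v$th entry depends only on $(|\lambda_v|,s_v^\ell x_v)$. Its elements and their images under $P$ have the form

$$f(v)=\alpha(|\lambda_v|)+\beta(|\lambda_v|)\,s_v^\ell x_v,\qquad (Pf)(v)=\alpha(|\lambda_v|)+\beta(|\lambda_v|)\,|\lambda_v|\,s_v^{\ell+1}x_v.$$

Thus $P\mathcal V_\ell\subseteq\mathcal V_{\ell+1}$. These spaces contain the constants and are closed under pointwise operations. By induction, every column of the GCN state $Y_\ell$ lies in $\mathcal V_\ell$.

The same induction applies to the columns of the symmetric matrices $\Sigma_\ell$ and $\Theta_\ell$. Indeed, their $(u,v)$ entries are fixed functions of the $(u,u)$, $(u,v)$ and $(v,v)$ entries of $P\Sigma_{\ell-1}P$ and the $(u,v)$ entry of $P\Theta_{\ell-1}P$.

For $f\in\mathcal V_\ell$ we have $\omega^\top f=\sum_v\omega_v\,\alpha(|\lambda_v|)$. This vanishes when the two distributions agree, which proves the strong collision.

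Conversely, $m_1=\mathbf 1$, and row $v$ of $PX$ is $\frac12(1+\lambda_vx_v,\ 1-\lambda_vx_v)$. So the types of $\pi_1$ are the level sets of $\lambda_vx_v$. If depth one does not separate the pair, Lemma 7 shows that $\lambda_vx_v$ has the same distribution in both graphs. The same is then true of $|\lambda_v|$. □

### A.4 The classification and the finiteness of collision sets

**Lemma 12 (Moment differences persist).** *Suppose $\delta_p\ne0$ for some $p\ge1$. Then $\delta_\ell\ne0$ for all large $\ell\equiv p\pmod 2$. If $P$ is positive semidefinite, then $\delta_\ell\neq0$ for all large $\ell$.*

*Proof.* The spectral theorem gives $\delta_{p+2j}=\sum_\theta\theta^jC_\theta$ for $j\ge0$, where $\theta$ ranges over the distinct positive eigenvalues of $P^2$ and the matrices $C_\theta$ do not depend on $j$. Some $C_\theta$ is nonzero, as $j=0$ shows. The largest such $\theta$ dominates for large $j$. If $P$ is positive semidefinite, apply the same argument to $\delta_{p+j}$ and the positive eigenvalues of $P$. □

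*Proof of Theorem 1.* (a) Suppose first that $c$ is not an integer, and take a solution of Eq. (3). Then $b,b'\ge1$. Connected $(a,b)$- and $(a',b')$-blocks have reciprocal values of $\rho_c$, and these differ from one because $c+a\ne b$.

If $c$ is an integer, then $c+1\le\Delta$. Use connected $(0,c+1)$- and $(1,c)$-blocks, whose ratios are $c/(c+1)$ and $(c+1)/c$.

In both cases the values of $\lambda_c$ are $\lambda$ and $-\lambda$ for some $\lambda\ne0$. Lemma 11 gives a strong collision, and $\|\delta_p\|_F^2=\lambda^{2p}>0$ for odd $p$.

(b) If $\delta_0\ne0$, depth zero separates the pair by Lemma 8. Now let $\delta_p\ne0$ with $p\ge1$.

If $c<\Delta$, then Eq. (3) has no solution. By Lemma 9, all large depths are faithful. Lemmas 12 and 8 show that all large $\ell\equiv p\pmod2$ separate the pair.

If $c\ge\Delta$, then $A+cI$ is positive semidefinite, since the eigenvalues of $A$ are at least $-\Delta$. Hence $P$ is positive semidefinite. Lemmas 12 and 8 show that all large even depths separate the pair.

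It remains to check that $\bigcup_\Delta\mathcal B_\Delta=\mathcal B$. Equation (3) gives $c^2+(a+a')c=bb'-aa'$, and this integer is positive because $c>0$. Conversely, $c^2+sc=k$ is Eq. (3) with $(a,b,a',b')=(s,1,0,k)$ and any sufficiently large $\Delta$. □

*Proof of Theorem 2(a).* Regard $\delta_p$ as a function of $c\in(0,\infty)$. Its entries are polynomials in $c$ and the functions $(d_v+c)^{-1/2}$, so they are real analytic and semialgebraic. The zero set of such an entry is a finite union of points and intervals. By analyticity, it is either finite or all of $(0,\infty)$.

Suppose $\mathrm{Coll}(G,H)$ is infinite. By Lemma 8, each $\delta_{2j}$ vanishes on this set, and hence identically. When $c$ exceeds the maximum degree, $P_c$ is positive semidefinite. Lemma 12 then forces $\delta_p(c)=0$ for all $p\ge1$. So every $\delta_p$ vanishes identically, and $\mathrm{Blind}(G,H)$ is empty. □

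### A.5 The grid construction

We prove Theorem 2(b). A *combination* is a finitely supported integer-valued function $\mu$ on $\mathbb Z_{\ge0}\times\mathbb Z_{\ge1}$ with total mass zero. Write $[z]$ for the unit mass at $z=(a,b)$. We say that $\mu$ is

- *null at $c$* if it sums to zero on every level set of $\rho_c$;
- *balanced at $c$* if it sums to zero on every level set of $|\lambda_c|$.

A null combination is balanced. Put $\tau_c(\mu)=\sum_z\mu(z)\lambda_c(z)$, which is zero if $\mu$ is null at $c$.

Given $\mu\ne0$, realize all blocks in its support on the same number of vertices. Let $G$ contain $\mu(z)$ copies of each block with $\mu(z)>0$, and let $H$ contain $-\mu(z)$ copies of each block with $\mu(z)<0$. The graphs have equal attribute counts. By Lemma 11:

- they collide at $c$ exactly when $\mu$ is balanced at $c$, and the collision is then strong;
- all their moments at $c$ agree if $\mu$ is null at $c$;
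- their first moments at $c$ differ if $\tau_c(\mu)\ne0$.

**Step 1: a configuration that cancels at prescribed weights.** Fix an integer $\gamma\ge0$ and positive rationals $c_1,\dots,c_r$ different from $\gamma$, where $r\ge0$. Let $e$ be a positive common denominator of the $c_j$. Put

$$u_j=2^{j-1}e,\qquad h_j=u_j(\gamma-c_j)\in\mathbb Z\setminus\{0\}.$$

For $S\subseteq[r]$, write $u_S=\sum_{j\in S}u_j$ and $h_S=\sum_{j\in S}h_j$. The numbers $u_S$ are distinct. For positive integers $\xi,\eta,w$, define the rational points

$$z_S(\xi,\eta,w)=\left(\frac{w(\xi+h_S)}{1+wu_S}-\gamma,\ \ \frac{w\eta}{1+wu_S}\right).\tag{9}$$

Such a point lies in $\mathbb Z_{\ge0}\times\mathbb Z_{\ge1}$ if $1+wu_S$ divides both $\xi+h_S$ and $\eta$, and $\xi$ is large enough in terms of $w$, $\gamma$, $u_S$ and $h_S$. Substitution gives, for every $c>0$,

$$\begin{aligned}\rho_c\big(z_S(\xi,\eta,w)\big)&=\frac1\eta\Big(\xi+h_S+\frac{(c-\gamma)(1+wu_S)}{w}\Big)\\&=\frac1\eta\Big(\xi+\frac{c-\gamma}{w}+\sum_{j\in S}u_j(c-c_j)\Big).\end{aligned}\tag{10}$$

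At $c=c_j$, this value does not depend on whether $j\in S$. Hence, when its points are valid block parameters, $\sum_S(-1)^{|S|}[z_S(\xi,\eta,w)]$ is null at every $c_j$. At $c=\gamma>0$, the value is $(\xi+h_S)/\eta$.

**Step 2: coprime moduli.** Let $w_0=(u_{[r]})!$. If $w_0$ divides $w$, the numbers $1+wu_S$ are pairwise coprime. Indeed, a prime dividing two of them does not divide $w$. It therefore divides a nonzero difference $u_S-u_{S'}$ and is at most $u_{[r]}$. But then it divides $w_0$, a contradiction.

Choose positive integers $w_T$ for $T\subseteq[r]$ and $w'_S$ for $S\subseteq[r]$, one after another. Make each a multiple of $w_0$ and of all numbers $1+wu_R$, $R\subseteq[r]$, arising from earlier choices $w$. Each new modulus is then congruent to one modulo every earlier modulus. Consequently, all the numbers

$$q_{S,T}=1+w_Tu_S,\qquad q'_{S,T}=1+w'_Su_T\qquad(S,T\subseteq[r])$$

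are pairwise coprime. By the Chinese remainder theorem, there are arbitrarily large $\xi$ and $\eta$ with

$$\xi+h_S\equiv\eta+h_T\equiv0\pmod{q_{S,T}\,q'_{S,T}}\qquad\text{for all }S,T.\tag{11}$$

Put $h=\sum_j|h_j|$. Take $\eta>h$ sufficiently large, and then take $\xi>\eta+2h$.

**Step 3: one blind weight.** For $\gamma\in\mathcal I$, apply Steps 1 and 2 with $\{c_1,\dots,c_r\}=\mathcal F\setminus\{\gamma\}$. Set

$$\mu_\gamma=\sum_{S,T\subseteq[r]}(-1)^{|S|+|T|}\Big(\big[z_S(\xi,\ \eta+h_T,\ w_T)\big]-\big[z_T(\eta,\ \xi+h_S,\ w'_S)\big]\Big).\tag{12}$$

By Eq. (11) and the size of $\xi$ and $\eta$, all these points are valid block parameters. The total mass is zero.

At each $c_j$, the first terms cancel for every fixed $T$, and the second terms cancel for every fixed $S$, by Step 1. Thus $\mu_\gamma$ is null on $\mathcal F\setminus\{\gamma\}$.

At $\gamma$, the two points in each summand have the reciprocal ratios $(\xi+h_S)/(\eta+h_T)$ and $(\eta+h_T)/(\xi+h_S)$. Thus $\mu_\gamma$ is balanced at $\gamma$. With $f(x,y)=(x-y)/(x+y)$, repeated use of the fundamental theorem of calculus gives

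$$\begin{aligned}\tau_\gamma(\mu_\gamma)&=2\sum_{S,T}(-1)^{|S|+|T|}f(\xi+h_S,\ \eta+h_T)\\&=2\Big(\prod_jh_j\Big)^2\int_{[0,1]^{2r}}(\partial_x^r\partial_y^rf)\Big(\xi+\sum_js_jh_j,\ \eta+\sum_jt_jh_j\Big)\,ds\,dt.\end{aligned}$$

For $r=0$, the last line means $2f(\xi,\eta)$. In the Leibniz expansion of the derivative, the two terms that differentiate $x-y$ cancel, so

$$\partial_x^r\partial_y^rf(x,y)=\frac{(2r)!\,(x-y)}{(x+y)^{2r+1}}.$$

Our choice of $\xi$ and $\eta$ ensures $x>y>0$ throughout the integral. Hence $\tau_\gamma(\mu_\gamma)>0$.

Now let $\mu=\sum_{\gamma\in\mathcal I}\mu_\gamma$. This combination is balanced on $\mathcal F$ and null on $\mathcal F\setminus\mathcal I$. It satisfies $\tau_\gamma(\mu)=\tau_\gamma(\mu_\gamma)>0$ for each $\gamma\in\mathcal I$. In particular, $\mu\ne0$.

**Step 4: removing all other collisions.** Two distinct points $(a,b)$ and $(a',b')$ have equal $|\lambda_c|$ only if $(c+a)b'=(c+a')b$ or $(c+a)(c+a')=bb'$. Each equation has at most one positive solution. Thus every finite set of points has only finitely many *exceptional* weights at which $|\lambda_c|$ fails to be injective on it. A nonzero combination supported on that set can be balanced only at an exceptional weight.

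Let $\mathcal E$ be the finite set of weights outside $\mathcal F$ at which $\mu$ is balanced. Apply Step 1 afresh with $\gamma=0$ and $\{c_1,\dots,c_r\}=\mathcal F$, so that $r\ge1$. Take $w=w_0$ as in Step 2. Choose a large $\xi$ with $1+wu_S\mid\xi+h_S$ for all $S$. Then choose a common multiple $\eta$ of these moduli so large that $\rho_c(z_S)<1$ for all $S$ and all $c\in\mathcal E$. The combination

$$\nu=\sum_S(-1)^{|S|}[z_S(\xi,\eta,w)]$$

is null on $\mathcal F$.

For $c\in\mathcal E$, every $u_j(c-c_j)$ is nonzero, so Eq. (10) is maximized by a unique $S$. Since $|\lambda_c|$ is an injective function of $\rho_c\in(0,1)$, the combination $\nu$ is not balanced at $c$. Therefore no weight outside $\mathcal F$ balances both $\mu$ and $\nu$.

By linearity, each $c\notin\mathcal F$ balances $\mu+n\nu$ for at most one integer $n$. Choose $n$ to avoid these values for the finitely many weights $c\notin\mathcal F$ that are exceptional for $\operatorname{supp}\mu\cup\operatorname{supp}\nu$. Since $\nu$ is null on $\mathcal F$, the combination $\mu+n\nu$ retains all the properties established in Step 3, and in particular is nonzero. It is balanced at no weight outside $\mathcal F$. Its graph pair proves Theorem 2(b). □

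### A.6 Connected pairs

*Proof of Proposition 4.* Let $c$ be either of the two weights. Put $Y_0=X$, and let $Y_{\ell+1}$ be the indicator matrix of the partition of the vertices by equal rows of $PY_\ell$. By Lemma 10, $PY_\ell\equiv Y_\ell\pmod{\mathfrak m}$, so each partition refines the previous one. The partitions therefore stabilize. The final partition refines the attributes, and $P$ preserves the vectors that are constant on its classes.

These matrices are the states of a GCN whose activation $\sigma$ is the indicator of $\{0\}$. To see this, choose a linear functional $\varphi$ taking different values on the distinct rows $z_i$ of $PY_\ell$, and let unit $i$ compute $\sigma(\varphi(z)-\varphi(z_i))$. The strong collision thus implies that $\omega$ sums to zero on each final class. In particular, each class meets both graphs.

The vector $\lim_\ell m_\ell$ is constant on classes. By Eq. (6) and connectivity, there is $t_c>0$ such that

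$$d_u+c=t_c\,(d_v+c)\qquad\text{whenever }u\in G\text{ and }v\in H\text{ share a class}.\tag{13}$$

Suppose $t_c=1$ for one of the two weights. Then the degree is constant on each class for that weight. The class-constant vectors are preserved by $A=(D+cI)^{1/2}P(D+cI)^{1/2}-cI$, and hence by the propagation operator of every weight. At any weight, each entry of $\delta_p$ therefore has the form $\omega^\top f$ with $f$ class-constant, and is zero.

Suppose instead that $t_c\ne1$ and $t_{c'}\ne1$ for the two weights $c\ne c'$. Equation (13) holds for the two maximum degrees and for the two minimum degrees. If $H$ were irregular, subtracting these relations would give $t_c=t_{c'}$. Comparing the relations for the maximum degrees at $c$ and $c'$ would then give $c-c'=t_c(c-c')$, a contradiction. So both graphs are regular, with degrees $d_G\ne d_H$. It follows that $t_c=(d_G+c)/(d_H+c)$ differs from $t_{c'}$.

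Let $e_G$ be the mean number of differently attributed neighbors of a vertex of $G$, and define $e_H$ likewise. The off-diagonal entries of $M_1^c(G)$ sum to $e_G/(d_G+c)$. By Theorem 5, the first moments agree at both weights, so $e_G=t_ce_H=t_{c'}e_H$. Hence $e_G=e_H=0$.

By connectivity, each graph carries a single attribute. It is the same attribute in both, because depth zero does not separate them. Both graphs are regular, so at every weight all their moments equal their common zeroth moment. □
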